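\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[Hare Proportionality and Positive Involvement]{Hare Proportionality Without Paradoxes of Positive Involvement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When single transferable vote fills more than one seat, a winner can become a loser because additional voters rank that candidate first. We show that this \emph{paradox of positive involvement} is not forced by proportionality for solid coalitions at the Hare quota. For any numbers of seats and candidates, and for strict but possibly truncated rankings, we construct a voting method which is proportional in this sense and never exhibits the paradox. The method is deterministic, treats voters equally, breaks ties by a fixed order, and runs in polynomial time. For two seats, a second method avoids the paradox while meeting the stronger Droop standard. The Droop case remains open for three or more seats.
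\end{abstract}

\maketitle

\section{Introduction}

Suppose you have just won a council seat, and four friends confess that they meant to rank you first but never reached the polling station. Should you be annoyed, or should you thank them? In one Scottish ward in 2022, thanks could have been in order. McCune \cite{McC} showed that four more ballots headed by the winning candidate Cowan would have cost Cowan a seat in Rutherglen Central and North. The election used single transferable vote (STV), and the extra ballots would have raised the quota by one vote and redirected the rest of the count. This is a \emph{paradox of positive involvement}. It cannot occur under STV with one seat, but McCune proved that it can occur with any larger number.

A defender of STV has a natural reply. The method is used because it gives cohesive groups of voters their share of the seats. A share depends on turnout, so new ballots must change what everyone else is owed, and perhaps the paradox is simply the cost of proportional representation. In this article we show that it is not, when proportionality means that a solid coalition containing a fraction $\ell/S$ of the voters receives $\ell$ of the $S$ seats. This is the \emph{Hare} standard. For every $S$, and for strict rankings which may be truncated, we give a deterministic method which meets it and never exhibits the paradox (Theorem \ref{main}). To our knowledge no such method was previously known. STV is designed for the more demanding \emph{Droop} standard, in which any fraction above $\ell/(S+1)$ suffices. We reach that standard for two seats (Theorem \ref{two}) and leave it open for three or more.

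\section{Preliminaries}

We use the notation of \cite{McC} where possible. There are $n$ candidates and $S$ seats, with $1\le S<n$. A \emph{ballot} is a nonempty list of distinct candidates, such as $D\succ B$; it need not include everyone. A \emph{preference profile} $P$ records how many ballots of each type were cast, and $V\ge1$ denotes their total number. A \emph{voting method} assigns to each election $(P,S)$ a winner set $W(P,S)$ of exactly $S$ candidates.

A ballot \emph{supports} a nonempty set $T$ of candidates if its first $|T|$ entries are the members of $T$, in any order. The voters who cast such ballots form the \emph{solid coalition} for $T$, and we write $v(T)$ for their number. We abbreviate $v(\{c\})$, the number of first-place votes for $c$, to $v(c)$. Note that if one ballot supports two sets, then one of these sets contains the other.

\begin{definition}
A voting method is \textbf{Hare proportional} if $|W(P,S)\cap T|\ge \ell$ whenever $\ell$ is an integer with $1\le \ell\le |T|$ and $v(T)\ge \ell V/S$. It is \textbf{Droop proportional} if the same conclusion holds whenever $1\le \ell\le |T|$ and $v(T)>\ell V/(S+1)$.
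\end{definition}

These are the two usual forms of Dummett's proportionality for solid coalitions \cite{Dummett, W94, AL}. The second implies the first.

\begin{definition}
A voting method satisfies \textbf{positive involvement} if $c\in W(P,S)$ implies $c\in W(P',S)$ whenever $P'$ is obtained from $P$ by adding ballots which rank $c$ first. The added ballots need not be identical or complete.
\end{definition}

Woodall \cite{W94} calls this property \emph{mono-add-top}. It has mostly been studied for one seat \cite{W97, HP, Holliday}, where STV has it and is also Droop proportional. For several seats, Phragm\'en's ordered method \cite{Janson} satisfies positive involvement, because a ballot does nothing for other candidates until its first choice is elected. However, that method is not Hare proportional \cite[Example 4.3]{ALPPR}.

Proportionality has been reconciled with some neighboring properties. Aziz, Lederer, Peters, Peters, and Ritossa \cite{ALPPR} give a Droop proportional method, Solid Coalition Refinement, under which no winner is displaced when $S$ increases. It also satisfies a criterion from \cite{GJM} about removing ballots which rank only losers. Peters \cite{Peters} combines proportionality with candidate monotonicity, which concerns moving a candidate up on existing ballots, by allowing the outcome to be a lottery or a collection of winner sets. Neither result gives a method with positive involvement, and the next two examples show that the obvious attempts fail.

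\begin{example}\label{stv-ex}
Changing the quota of STV from Droop to Hare does not remove the paradox. Let $S=2$ and consider the profile in Table \ref{stv-table}. With the Hare quota $V/S=50$, candidate $A$ is elected and passes ten surplus votes to $B$. Then $D$ is eliminated, and $C$ beats $B$ for the second seat. If six more voters rank $C$ first, the quota becomes 53 and $B$ receives only seven votes from $A$. Now $B$ is eliminated, and $D$ beats $C$.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c}
Num. Voters & 60 & 6 & 20 & 14\\
\hline
1st choice & $A$ & $B$ & $C$ & $D$\\
2nd choice & $B$ & $D$ &     & $C$\\
3rd choice & $D$ &     &     &
\end{tabular}

\vspace{.1in}
\begin{tabular}{c|ccc}
\multicolumn{4}{c}{Quota $=50$}\\
\hline
Cand. & \multicolumn{3}{c}{Votes by Round}\\
\hline
$A$ & \textbf{60} & & \\
$B$ & 6 & 16 & 16\\
$C$ & 20 & 20 & \textbf{34}\\
$D$ & 14 & 14 & \\
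\hline
\end{tabular}
\qquad
\begin{tabular}{c|ccc}
\multicolumn{4}{c}{Quota $=53$}\\
\hline
Cand. & \multicolumn{3}{c}{Votes by Round}\\
\hline
$A$ & \textbf{60} & & \\
$B$ & 6 & 13 & \\
$C$ & 26 & 26 & 26\\
$D$ & 14 & 14 & \textbf{27}\\
\hline
\end{tabular}
\vspace{.1in}
\caption{(Top) The profile of Example \ref{stv-ex}. (Bottom) STV with the Hare quota, before and after adding six ballots for $C$. Winners are in bold.}
\label{stv-table}
\end{table}

\begin{example}\label{scr-ex}
Doing without a quota is not enough either. For $S=1$, Solid Coalition Refinement finds the proper subset of the candidates with the most support, then the proper subset of that set with the most support, and so on until one candidate is left. Take 26 ballots $A\succ B\succ C$, 25 ballots $B\succ A\succ C$, and 49 ballots $C\succ A\succ B$. The method selects $\{A,B\}$ and then elects $A$. After we add three ballots $A\succ C\succ B$, it selects $\{A,C\}$ and then elects $C$.
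\end{example}

\section{The Chain Method}

Can a method respond to new ballots enough to stay proportional, without ever turning against the candidate at the top of those ballots? For the Hare standard it can.

\begin{theorem}\label{main}
For all $n$ and $S$ with $1\le S<n$, the chain method defined below is Hare proportional and satisfies positive involvement. It elects every candidate with more than $V/(S+1)$ first-place votes, and its winner set can be computed in polynomial time.
\end{theorem}

The method rests on two ideas. The first is to give each candidate $c$ a \emph{personal quota}
\[q(c)=\frac{V-v(c)}{S}.\]
Ballots which rank $c$ first leave $q(c)$ alone and raise every other personal quota. No personal quota exceeds $V/S$, which will give proportionality. A personal quota can be as low as $V/(S+1)$ only if the candidate already has that many first-place votes, which will keep us from running out of seats.

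Raising the quotas of $c$'s rivals could still hurt $c$ indirectly, as happened in Example \ref{stv-ex}. The second idea is to let one winner represent several coalitions only when their sets of candidates are nested. This turns the election into a matching problem, in which such indirect effects can be controlled.

Several ingredients have precedents. Treating solid coalitions in decreasing order of strength goes back to Woodall \cite{W97}, and D'Hondt quotients are used to measure that strength in \cite{ALPPR}. Halpern, Liu, Micha, Ng, and Suksompong \cite{HLMNS} cover solid coalitions by chains of sets, using network flows, in order to summarize a profile by a few rankings. The principle that raising other prices should not reduce the demand for a good is the gross substitutes condition of Kelso and Crawford \cite{KC}.

We now define the method. A \emph{claim} is a pair $(T,\ell)$, where $T$ is a nonempty set of candidates and $\ell$ is an integer with $1\le\ell\le|T|$. It stands for the request that $T$ receive an $\ell$th seat. We partially order the claims by writing $(T,\ell)<(T',\ell')$ when $T\subsetneq T'$. A \emph{chain} is a set of pairwise comparable claims, so a chain contains at most one claim on any given set.

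Claims and candidates together are called \emph{items}. The \emph{value} of a claim $(T,\ell)$ is $v(T)/\ell$, and the value of a candidate $c$ is $q(c)$. The \emph{priority list} arranges all items in decreasing order of value. Ties are broken by a linear order on the items which is fixed before the election and puts claims ahead of candidates. Note that candidates with more first-place votes come \emph{later} in the list.

\begin{definition}
A \textbf{plan} consists of a set $U$ of candidates and pairwise disjoint nonempty chains $K_u$, one for each $u\in U$, such that $u\in T$ for every $(T,\ell)\in K_u$. The plan \textbf{uses} the candidates in $U$ and \textbf{meets} the claims in these chains. Its \textbf{costs} are the candidates it uses and the claims it does not meet.

Given two plans with different costs, find the first item in the priority list which is a cost of exactly one of them. The plan without this cost is \textbf{better}.
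\end{definition}

In other words, we read down the list, meeting each claim and avoiding each candidate whenever this is consistent with our earlier decisions. We place no limit on $|U|$. All best plans have the same costs, so they use the same set of candidates, which we call $U(P)$.

One exact tie needs separate treatment. Call $P$ \emph{evenly split} if $S+1$ candidates have exactly $V/(S+1)$ first-place votes each.

\begin{definition}
If $P$ is not evenly split, the \textbf{chain method} elects the candidates in $U(P)$ and fills any remaining seats with the other candidates who come latest in the priority list, that is, those with the most first-place votes. If $P$ is evenly split, it elects the $S$ tied candidates who come latest in the list.
\end{definition}

Proposition \ref{size} below shows that there are enough seats for this definition to make sense.

\begin{example}\label{chain-ex}
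Let $S=2$ and consider the profile in Table \ref{chain-table}. The priority list begins with the claim $(\{A,B,C\},1)$, followed by the five candidates. A best plan meets this claim, so it must use one of $A$, $B$, and $C$. It avoids $C$ and $B$, uses $A$, and avoids $E$ and $D$. Thus $U(P)=\{A\}$, and the remaining seat goes to $D$.

Now add four ballots which rank only $A$. The Hare quota rises to 52, so proportionality no longer guarantees $\{A,B,C\}$ a seat, and $A$ is still only third in first-place votes. But $q(A)$ remains 41, and the winners are again $A$ and $D$.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c|c}
Num. Voters & 18 & 17 & 15 & 26 & 24\\
\hline
1st choice & $A$ & $B$ & $C$ & $D$ & $E$\\
2nd choice & $B$ & $C$ & $A$ & & \\
3rd choice & $C$ & $A$ & $B$ & &
\end{tabular}

\vspace{.1in}
\begin{tabular}{l|c|c|c|c|c|c|c|c}
Item & $(\{A,B,C\},1)$ & $C$ & $B$ & $A$ & $E$ & $D$ & $(\{D\},1)$ & $\cdots$\\
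\hline
Value & 50 & 42.5 & 41.5 & 41 & 38 & 37 & 26 & $\cdots$
\end{tabular}
\vspace{.1in}
\caption{(Top) The profile of Example \ref{chain-ex}. (Bottom) The beginning of its priority list for $S=2$.}
\label{chain-table}
\end{table}

The next two propositions show that $U(P)$ is large enough to be proportional and small enough to be seated.

\begin{prop}\label{rep}
Let $(T,\ell)$ be a claim. If $v(T)/\ell\ge q(c)$ for every $c\in T$, then $|U(P)\cap T|\ge\ell$. In particular:
\begin{enumerate}
\item if $v(T)\ge \ell V/S$, then $|U(P)\cap T|\ge\ell$;
\item if $v(c)\ge V/(S+1)$, then $c\in U(P)$.
\end{enumerate}
\end{prop}

\begin{proof}
Take a best plan and suppose $|U(P)\cap T|<\ell$. Distinct claims on $T$ can be met only by the chains of distinct members of $T$, so some claim $(T,j)$ with $j\le\ell$ is unmet. Since $\ell\le|T|$, some $c\in T$ is unused. We have $v(T)/j\ge q(c)$, and claims win ties against candidates, so $(T,j)$ precedes $c$. Adding $c$ to the plan with the chain $\{(T,j)\}$ therefore gives a better plan, a contradiction.

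Statement (1) follows because $q(c)\le V/S$. Statement (2) is the case $T=\{c\}$, because $v(c)\ge q(c)$ is equivalent to $v(c)\ge V/(S+1)$.
\end{proof}

For the second proposition we use Dilworth's theorem \cite{Dilworth}: the least number of chains into which a finite partially ordered set can be partitioned equals the largest size of a set of pairwise incomparable elements.

\begin{prop}\label{size}
If $P$ is not evenly split, then $|U(P)|\le S$.
\end{prop}

\begin{proof}
Fix a best plan, and write $U=U(P)$ and $Q=V/(S+1)$. Let $H$ be the set of candidates $c$ with $v(c)\ge Q$. By Proposition \ref{rep}, $H\subseteq U$. For $c\in H$ the claim $(\{c\},1)$ is met, since otherwise we could improve the plan by inserting it at the bottom of $K_c$. Let $\Sigma$ consist of these claims together with all met claims of value greater than $Q$.

We first observe that
\begin{equation}\label{minimal}
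\text{no plan meets all of $\Sigma$ while using only a proper subset of $U$.}
\end{equation}
Such a plan would have to use every member of $H$, so it would omit some $u\in U$ with $v(u)<Q$. For this candidate $q(u)>(V-Q)/S=Q$. Any cost of the new plan which is not a cost of our best plan is a claim of value at most $Q$, and so comes after $u$. The new plan would therefore be better, which proves \eqref{minimal}.

It follows that the chains $K_u\cap\Sigma$ are all nonempty, and they partition $\Sigma$ into $|U|$ chains. We show that no partition has fewer. As in \cite{Fulkerson}, form a bipartite graph with a left and a right copy of $\Sigma$, joining $\sigma$ on the left to $\tau$ on the right when $\tau<\sigma$. Matching each claim to the one just below it in its chain identifies partitions into $r$ chains with matchings of size $|\Sigma|-r$. The bottom elements of the chains are the unmatched left vertices.

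If fewer than $|U|$ chains sufficed, our matching would have an augmenting path. Augmenting along it keeps every matched vertex matched, so it produces a partition whose bottom elements form a proper subset of the old bottom elements. Assign each new chain to the candidate whose old chain had the same bottom element. That candidate belongs to the smallest set in the new chain, and hence to all of its sets. We have built a plan contradicting \eqref{minimal}.

By Dilworth's theorem, $\Sigma$ contains $|U|$ pairwise incomparable claims. Let $T_1,\dots,T_r$ be the distinct sets occurring in them, with $a_i$ of the claims on $T_i$. One of these $a_i$ claims is $(T_i,\ell)$ with $\ell\ge a_i$, so $v(T_i)\ge a_iQ$. By the definition of $\Sigma$, equality is possible only if $T_i$ is a single candidate with exactly $Q$ first-place votes. No $T_i$ contains another, so no ballot supports two of them, and
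\[(S+1)Q=V\ge\sum_{i=1}^r v(T_i)\ge |U|\,Q.\]
If $|U|\ge S+1$, equality holds throughout and $P$ is evenly split.
\end{proof}

\section{Adding Ballots}

A candidate can win under the chain method by being used in a best plan or by receiving a leftover seat. The next proposition protects both kinds of winner. It is the main step in the proof of Theorem \ref{main}.

\begin{prop}\label{exchange}
Let $P'$ be obtained from $P$ by adding ballots which rank $c$ first, and let $X$ be the set of candidates who precede $c$ in the priority list of $P$. If $c\notin U(P')$, then
\begin{enumerate}
\item $c\notin U(P)$, and
\item $|U(P')\cap X|\le|U(P)\cap X|$.
\end{enumerate}
\end{prop}

The idea is to compare the old and new plans along alternating paths. The only claims strengthened by the new ballots are claims which $c$ could meet. If the new plan does not use $c$, then $c$ is free to take over any one of them, and this lets us undo a harmful part of a path while keeping the rest.

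\begin{proof}
We refer to the priority lists of $P$ and $P'$ as the old and new lists. Call an item \emph{static} if it is $c$ or a claim on a set not containing $c$. In passing from $P$ to $P'$, no value decreases, static items keep their values, and the values of all candidates other than $c$ rise by the same amount. Since the tie-breaking order is fixed, we have two facts.
\begin{itemize}
\item[(F1)] An item which precedes a static item in the old list also precedes it in the new list.
\item[(F2)] The candidates other than $c$ appear in the same order in both lists.
\end{itemize}

\emph{Step 1: Plans as matchings.} Encode a plan by a map $\pi$ from claims to items. If $\sigma$ is unmet, let $\pi(\sigma)=\sigma$. If $\sigma$ is the bottom element of $K_u$, let $\pi(\sigma)=u$. Otherwise let $\pi(\sigma)$ be the claim just below $\sigma$ in its chain. Then $\pi$ is injective, and for each claim $\sigma=(T,\ell)$,
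\begin{equation}\label{allowed}
\pi(\sigma)\in\{\sigma\}\cup\{\tau:\tau<\sigma\}\cup T.
\end{equation}
Conversely, every injective map satisfying \eqref{allowed} encodes a plan. Indeed, if $\pi(\sigma)=\tau<\sigma$, then $\pi(\tau)\ne\tau$ by injectivity. So repeated application of $\pi$ to a claim which it does not fix descends through smaller sets and ends at a candidate belonging to all of them. By injectivity again, the claims which lead to a given candidate form one chain. The costs of the plan are the claims fixed by $\pi$ and the candidates in its image.

Let $\pi$ and $\pi'$ encode best plans for $P$ and $P'$. View them as matchings between the claims and a separate copy of the items. Each matches every claim, so their symmetric difference consists of disjoint cycles and paths, where the paths have both ends on the item side. Thus a \emph{path} consists of distinct claims $\sigma_1,\dots,\sigma_t$, with $t\ge1$, and distinct items $r_0,\dots,r_t$ such that
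\[\pi(\sigma_i)=r_{i-1}\quad\text{and}\quad\pi'(\sigma_i)=r_i\qquad(1\le i\le t),\]
where $r_0$ is not in the image of $\pi'$ and $r_t$ is not in the image of $\pi$. Each candidate in $U(P)\setminus U(P')$ is the start $r_0$ of exactly one path, and each candidate in $U(P')\setminus U(P)$ is the end $r_t$ of exactly one path.

On a given path, call $\sigma_i$ a \emph{gain} if it is met by $\pi'$ but not by $\pi$, and a \emph{loss} if it is met by $\pi$ but not by $\pi'$. If $r_t$ is a candidate, we also call $r_t$ a loss. The \emph{cut points} of the path are $0$, $t+1$, and the indices $i$ for which $\sigma_i$ is a gain whose set contains $c$. For consecutive cut points $a<b$, the \emph{piece} $(a,b)$ consists of the claims $\sigma_i$ with $a<i<b$, together with $r_t$ if $b=t+1$ and $r_t$ is a candidate. Every loss lies in a piece, and every gain which lies in a piece is static.

\emph{Step 2: A consequence of the optimality of $\pi$.} For $0\le a<t$, change $\pi$ by sending $\sigma_i$ to $r_i$ for all $i>a$. The result is injective and satisfies \eqref{allowed}, so it is a plan. This change removes from the costs the gains among $\sigma_{a+1},\dots,\sigma_t$, as well as $r_a$ if $r_a$ is a candidate. It adds the losses among these claims, as well as $r_t$ if $r_t$ is a candidate. Because $\pi$ is best for $P$:
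\begin{itemize}
\item[(F3)] If this change removes or adds any cost, then the first such item in the old list is one of the added losses.
\end{itemize}

\emph{Step 3: A consequence of the optimality of $\pi'$.} We prove the following.
\begin{itemize}
\item[(F4)] Suppose a piece $(a,b)$ contains a loss $\lambda$ which, in the old list, precedes $c$ and every gain in that piece. Then $a=0$ and $r_0$ is a candidate other than $c$.
\end{itemize}
Suppose the conclusion fails. Change $\pi'$ to a map $\rho$ by setting
\[\rho(\sigma_i)=r_{i-1}\quad\text{for }a<i<b,\qquad\text{and}\qquad\rho(\sigma_a)=c\quad\text{if }a>0.\]
This map satisfies \eqref{allowed}, since the set of $\sigma_a$ contains $c$ when $a>0$. Its image is obtained from the image of $\pi'$ by removing $r_{b-1}$ and adding $c$ if $a>0$, or adding $r_0$ if $a=0$. Neither $c$ nor $r_0$ is in the image of $\pi'$, so $\rho$ is injective and is a plan.

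Compare the costs of $\rho$ and $\pi'$. Each claim in the piece is met by $\rho$ exactly when it is met by $\pi$. Every other claim has the same status as under $\pi'$; in particular, $\sigma_a$ is met by both if $a>0$. If $b=t+1$, then $r_t$ has left the image. Hence $\lambda$ is a cost of $\pi'$ but not of $\rho$. Because the conclusion of (F4) fails, the only candidate who can have entered the image is $c$. So the only new costs are the gains in the piece and possibly $c$. These items are static, and by (F1) they all come after $\lambda$ in the new list. Thus $\rho$ is better than $\pi'$ for $P'$, a contradiction.

\emph{Step 4: Proof of (1).} Suppose $c\in U(P)$, and consider the path with $r_0=c$. By (F3) with $a=0$, some loss $\lambda$ on this path precedes $c$ and all gains of the path in the old list. Applying (F4) to the piece containing $\lambda$ gives $r_0\ne c$, a contradiction.

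\emph{Step 5: Proof of (2).} Let $e\in X$ belong to $U(P')\setminus U(P)$. Consider the path with $r_t=e$ and its last piece $(a,t+1)$. Among the gains and losses of this piece, let $\lambda$ be the first in the old list. Then $\lambda$ is a loss: this follows from (F3) if $a<t$, and if $a=t$ the piece contains only $e$. Moreover $\lambda$ equals or precedes $e$, which precedes $c$. By (F4), $a=0$ and $r_0$ is a candidate $d\ne c$. In particular, all gains on the path are static.

Suppose $e$ precedes $d$ in the old list. By (F2) the same is true in the new list. Change $\pi'$ to agree with $\pi$ on the whole path. This gives a plan whose costs no longer include $\lambda$ or $e$. Its only new costs are the gains, which follow $\lambda$ in the new list by (F1), and $d$, which follows $e$. This contradicts the optimality of $\pi'$.

Therefore $d$ precedes $e$ in the old list, so $d\in X$. Also $d\in U(P)\setminus U(P')$. Distinct candidates $e$ lie on distinct paths and give distinct candidates $d$, which proves (2).
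\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{size}, the method elects exactly $S$ candidates. If a candidate has more than $V/(S+1)$ first-place votes, then $P$ is not evenly split, and that candidate is elected by Proposition \ref{rep}(2). The running time is treated in the appendix.

If $P$ is not evenly split, Hare proportionality follows from Proposition \ref{rep}(1). Suppose $P$ is evenly split and $v(T)\ge\ell V/S>\ell V/(S+1)$. Every ballot supporting $T$ ranks a member of $T$ first, so $T$ contains at least $\ell+1$ of the tied candidates. At least $\ell$ of them are elected.

It remains to prove positive involvement. Let $c\in W(P,S)$, and let $P'$ be a profile with $V'>V$ ballots obtained by adding ballots which rank $c$ first. If $P$ is evenly split, then $c$ has more than $V'/(S+1)$ first-place votes in $P'$ and is elected. If $P'$ were evenly split, then $S$ candidates other than $c$ would each have $V'/(S+1)>V/(S+1)$ first-place votes in $P$. They would fill $W(P,S)$, which is impossible. So we may assume that neither profile is evenly split.

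If $c\in U(P')$ we are done. Otherwise Proposition \ref{exchange} applies. Let $Y$ be the set of candidates outside $X$, that is, $c$ and those after $c$ in the old list. By part (1), $c$ received a leftover seat in $P$, so all of $Y$ was elected. By part (2),
\[|U(P')\cup Y|=|U(P')\cap X|+|Y|\le|U(P)\cap X|+|Y|\le S.\]
By (F1), every member of $X$ still precedes $c$ in the new list. Hence $Y$ contains $c$ and all candidates after $c$ in that list. The inequality shows that there are enough seats for all of these candidates along with $U(P')$, and so $c\in W(P',S)$.
\end{proof}

\section{Two Seats and the Droop Quota}

Can we also match the stronger guarantee of STV? For two seats we can, with a method much closer to STV itself. The trouble in Example \ref{stv-ex} was that a surplus changed the order of elimination. We therefore ignore surpluses until they settle the whole election.

Let $S=2$ and $Q=V/3$. The count proceeds in rounds, with $R$ denoting the set of candidates not yet eliminated. Let $t(a)$ be the number of ballots on which $a$ is the highest-ranked member of $R$. Let $t(a,b)$ be the number on which the two highest-ranked members of $R$ are $a$ and $b$, in that order. An ordered pair $(a,b)$ of distinct members of $R$ is \emph{decisive} if
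\begin{equation}\label{decisive}
t(a)>Q\qquad\text{and}\qquad t(b)+t(a,b)\left(1-\frac{Q}{t(a)}\right)>Q.
\end{equation}
That is, $a$ exceeds the quota, and $b$ would exceed it after a proportional transfer of $a$'s surplus.

\begin{definition}
In each round, the \textbf{deferred surplus method} elects $R$ if $|R|=2$. Otherwise it elects a decisive pair if there is one. If there is none, it eliminates the candidate with the smallest $t(a)$, breaking ties by a fixed order, and begins another round.
\end{definition}

\begin{theorem}\label{two}
For $S=2$ and every $n\ge3$, the deferred surplus method is well defined, is Droop proportional, and satisfies positive involvement.
\end{theorem}

\begin{proof}
If $(a,b)$ is decisive, then $t(a,b)\le t(a)$ gives
\begin{equation}\label{twoQ}
t(a)+t(b)>2Q.
\end{equation}
So every third candidate $d$ has $t(d)<Q$ and cannot come first in a decisive pair. The pair $(b,d)$ is not decisive, since $t(b)+t(d)\le V-t(a)<2Q$. Nor is $(a,d)$, since the quantities $t(x)+t(a,x)(1-Q/t(a))$, summed over $x\in R\setminus\{a\}$, total at most $V-Q=2Q$. Thus all decisive pairs in a round consist of the same two candidates.

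Next, a candidate $c$ with $t(c)>Q$ in some round is elected. Indeed, $t(c)$ never decreases, it cannot be the smallest of three or more totals, and by \eqref{twoQ} every decisive pair from then on contains $c$.

Suppose $v(T)>Q$. As long as $T\cap R$ is nonempty, its members hold more than $Q$ votes in total. So the last of them cannot be eliminated, and by \eqref{twoQ} any decisive pair meets $T$. Hence $T$ receives a seat.

Suppose $v(T)>2Q$ and $|T|\ge2$. While $|T\cap R|\ge2$, each ballot supporting $T$ has its two highest remaining candidates in $T$. If $T\cap R=\{a,b\}$, let $y$ of these ballots count for $a$ and $z$ for $b$, where $y\ge z$. Then $t(a)\ge y>Q$ and
\[t(b)+t(a,b)\left(1-\frac{Q}{t(a)}\right)\ge z+y\left(1-\frac Qy\right)=v(T)-Q>Q,\]
so $(a,b)$ is decisive. The count therefore ends with at least two members of $T$ remaining. If it ends with $|R|=2$, both winners are in $T$. If it ends with a decisive pair $(a,b)$, then $t(a)>Q$ and $t(b)+t(a,b)>Q$. Fewer than $Q$ ballots fail to support $T$, so again $a,b\in T$. This proves Droop proportionality.

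For positive involvement it suffices to add one ballot headed by a winner $c$. The quota becomes $Q'=Q+1/3$. For any fixed $R$ containing $c$, the total $t(c)$ rises by one, while $t(a)$ and $t(a,b)$ are unchanged for $a\ne c$. So a pair without $c$ cannot become decisive, and a candidate other than $c$ who was due to be eliminated is still last. It follows that the new count either stops early and elects $c$, or reaches the final round of the old count with the same set $R$.

If $|R|=2$ in that round, or if $t(c)+1>Q'$, then $c$ is elected. Otherwise $t(c)\le Q-2/3$, and the old decisive pair must have the form $(a,c)$. By \eqref{twoQ}, $t(a)>Q+2/3>Q'$. The left side of the second inequality in \eqref{decisive} increases by $1-t(a,c)/(3t(a))\ge2/3$, while the right side increases by $1/3$. Thus $(a,c)$ is still decisive.
\end{proof}

\section{Conclusion}

For any number of seats, a voting method can give every solid coalition its Hare share and still promise that a ballot will never cost its first choice a seat. The paradoxes of positive involvement found in \cite{McC} are therefore not a necessary consequence of this form of proportional representation. With two seats, they are not a necessary consequence of Droop proportionality either.

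Our results have two limits. First, we do not know whether Droop proportionality is compatible with positive involvement when $S\ge3$. One could try the smaller personal quota $(V-v(c))/(S+1)$. The proof of Proposition \ref{rep} then gives the Droop guarantee and Proposition \ref{exchange} is unaffected, but a best plan may use $S+1$ candidates. This happens in the enlarged profile of Example \ref{scr-ex}, where the first claims on $\{A,B\}$ and $\{A,C\}$ are incomparable and precede every candidate.

Second, the chain method does not avoid paradoxes of \emph{negative} involvement, in which a loser is helped by ballots ranking that candidate last. If we add 20 ballots $D\succ A\succ B\succ C\succ E$ to the profile in Table \ref{chain-table}, the personal quotas of $A$, $B$, and $C$ all rise above 50, and $E$ replaces $A$. Negative paradoxes were by far the more common kind found in the Scottish data \cite{McC}, so it would be interesting to know whether a Hare proportional method can avoid them too.

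\section{Appendix}

\subsection{Computing the winners of the chain method.} Although there are exponentially many claims, those of value zero can be discarded. Deleting them from the chains of a plan, and dropping any chain which becomes empty, leaves a plan with no new costs of positive value. The items of positive value form an initial segment of the priority list, so best plans have the same costs on this segment with or without the discarded claims. A candidate has value zero only if that candidate has all $V$ first-place votes, and the proof of Proposition \ref{rep} shows that such a candidate is used in either case. Thus $U(P)$ is unchanged.

Each type of ballot in $P$ supports at most $n$ sets, so it accounts for at most $n^2$ of the remaining claims. Suppose $N$ items remain, and give the $i$th item in the priority list the weight $2^{N-i}$. One plan is better than another exactly when its costs have smaller total weight. By Step 1 in the proof of Proposition \ref{exchange}, a best plan is a minimum-weight injective assignment satisfying \eqref{allowed}. Here assigning a claim to itself incurs the weight of that claim, assigning it to a candidate incurs the weight of that candidate, and assigning it to a lower claim is free. The weights have at most $N$ bits, so the Hungarian algorithm \cite{Kuhn} finds such an assignment in polynomial time.

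\end{document}
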